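# A Separation Principle with Finitely Many Transmissions for Model-Based Event-Triggered Hybrid Control Using Finite-Time Convergent Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we interconnect a locally Lipschitz plant, a well-posed globally stabilizing hybrid controller without complete discrete solutions, and a well-posed hybrid observer whose local stability and convergence are verified on the plant alone. We give an event-triggering rule, independent of all three, that enforces any prescribed minimum inter-transmission time and yields asymptotic stability. If the plant is forward complete and the observer converges globally in finite time, then stability is global and robust, and each unperturbed solution transmits finitely often. For regulation to an equilibrium with an observer of bounded settling time, a second scheme needs no synchronized copy of the controller and transmits at most three times. We also show that exponential convergence of the observer cannot replace finite-time convergence in the global result. The results are applied to: 1) observable linear plants; 2) the attitude of a rigid body.

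## I. Introduction

### A. Background

Event-triggered control (ETC) sends data only when a state-dependent condition calls for it (cf. [2]). In model-based ETC, the controller node runs a model of the plant between transmissions (cf. [3]–[5]). Zhu, Casau and Silvestre [1] extended this architecture to nonlinear plants, hybrid controllers and finite-time convergent hybrid observers.

Their main result, [1, Theorem 1], gives local asymptotic stability. Besides regularity and nominal stability, it makes two assumptions on the *assembled closed loop*. First, the set $\mathcal A_s$ on which both the observer and the model are exact is invariant and is reached within a locally bounded settling time. Second, solutions in $\mathcal A_s$ flow persistently. A global version follows when the first assumption holds globally.

Other separation results have a different scope. The hybrid principle in [6] is local, those in [7], [8] are semiglobal, and the recent one in [9] requires contraction. In ETC, the work [10] treats linear systems with a sufficiently small dwell time, [11] derives an admissible dwell time from Lyapunov conditions, and [12] obtains semiglobal practical stability. The reduction theorems in [13] characterize asymptotic stability through properties of the closed loop.

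### B. Motivations

The conclusion of [1] lists three limitations: there is no full separation principle, there is no positive lower bound on the inter-transmission time, and both nodes must hold synchronized copies of the controller and of the model. Addressing them is our first motivation.

The introduction of [1] also suggests, on evidence from linear plants, that finite-time estimation should lead to finitely many transmissions. Under mild conditions, the hypotheses of [1, Theorem 1] in fact force some solutions to transmit forever (Proposition 1). Obtaining a finite count for all solutions is our second motivation.

### C. Challenges and approaches

1) A fixed threshold can leave small errors uncorrected, while periodic updates never stop. We let the threshold decay during silence and restore it to the same positive value at each transmission. Decaying threshold variables appear in [14], [15], and enforced waiting times in [10], [11]. Here one scalar plays both roles.

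2) Without a copy of the controller, the sensor does not know the input. We let it first request a known input and only then estimate the state. Alternating estimation and control is an idea from [16], where the alternation is periodic and gives practical stability. We trigger it by a decaying bound on the output, so that it terminates.

### D. Contributions

For locally Lipschitz plants, and for well-posed controllers and observers as specified in Assumptions 2–4, this paper contributes:

1) a separation principle with an arbitrary minimum inter-transmission time (Theorem 1). No assumption is made on the closed loop. The local part allows asymptotic observers. The global part needs a forward complete plant and an observer that converges globally in finite time;

2) a bound on the number of transmissions of unperturbed solutions: at most one occurs after the observer has settled;

3) a scheme without synchronization for regulation to an equilibrium (Theorem 2). It is local for a locally bounded settling time, and global for a uniformly bounded settling time and a forward complete plant;

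4) three obstructions that delimit these results (Propositions 1–3).

Theorem 1 concerns a specific family of triggering rules. It follows from Lemma 3, which allows general rules and contains [1, Theorem 1] as a special case.

## II. Preliminaries & Notation

Let $|\xi|_{\mathcal A}$ denote the distance from $\xi$ to $\mathcal A$, and $\mathbb B$ the closed unit ball. Hybrid systems $(\mathcal C,\mathcal F,\mathcal D,\mathcal G)$ and their solutions are as in [17]. The *hybrid basic conditions* require that $\mathcal C$ and $\mathcal D$ are closed, that $\mathcal F$ and $\mathcal G$ are outer semicontinuous, locally bounded and nonempty-valued on them, and that $\mathcal F$ is convex-valued.

A solution is *$t$-complete* if $t$ is unbounded on its domain, and *discrete* if $t=0$ on its domain. A set is *forward invariant* if no solution leaves it. A compact set is *asymptotically stable* if it is stable and all maximal solutions starting near it are complete and converge to it. The property is *global* if this holds for all maximal solutions.

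We use the following facts, valid under the hybrid basic conditions.

- **(F1)** [17, Theorems 6.1 and 6.8]. A uniformly bounded sequence of solutions has a subsequence that converges graphically to a solution. If the $j$th jump times are bounded, they converge along this subsequence, as do the states before and after that jump.

- **(F2)** [17, Proposition 6.14]. Let each maximal solution from a compact set $K$ be bounded or complete. For all $\tau,\varepsilon>0$ there is $\delta>0$ with the following property. For each solution $\phi$ from $K+\delta\mathbb B$ there is a solution $\psi$ from $K$ such that each $(t,j)\in\operatorname{dom}\phi$ with $t+j\le\tau$ admits $(s,j)\in\operatorname{dom}\psi$ with $|t-s|<\varepsilon$ and $|\phi(t,j)-\psi(s,j)|<\varepsilon$.

- **(F3)** [17, Proposition 6.21]. The $\omega$-limit set of a bounded complete solution is compact and contains a complete solution.

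- **(F4)** [17, Theorem 7.12 and Lemma 7.20]. Asymptotic stability of a compact set $\mathcal A$ is *uniform*: convergence is uniform from compact subsets of the basin of attraction. If it is global, there is $\beta\in\mathcal{KL}$ such that
$$|\phi(t,j)|_{\mathcal A}\le\beta(|\phi(0,0)|_{\mathcal A},t+j)+\varepsilon \tag{1}$$
holds with $\varepsilon=0$ for all solutions. Moreover, for each compact $K$ and $\varepsilon>0$ there is $\rho>0$ such that (1) holds for the solutions from $K$ of the *$\rho$-perturbed system*. This system has flow map $\overline{\operatorname{con}}\,\mathcal F((\xi+\rho\mathbb B)\cap\mathcal C)+\rho\mathbb B$ on $\mathcal C+\rho\mathbb B$ and jump map $\mathcal G((\xi+\rho\mathbb B)\cap\mathcal D)+\rho\mathbb B$ on $\mathcal D+\rho\mathbb B$.

- **(F5)** [13, Theorem IV.1 of the arXiv version]. Let $\Gamma$ be closed and forward invariant, and let a compact $\mathcal A\subset\Gamma$ be asymptotically stable for the solutions in $\Gamma$. Suppose that $\mathcal A$ has a neighborhood $\mathcal N$ such that, for each $\varepsilon>0$, the solutions that start close enough to $\mathcal A$ and stay in $\mathcal N$ stay within $\varepsilon$ of $\Gamma$. Then $\mathcal A$ is stable.

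We need one technical lemma. Its first part is standard (cf. [18]).

**Lemma 1.** *Let the hybrid basic conditions hold, let $K$ be compact, and suppose that no complete discrete solution stays in $K$.*

*(a) There is $N\in\mathbb N$ such that $j\le N(t+1)$ along each solution that stays in $K$.*

*(b) If $K$ is forward invariant, then for all $L,\varepsilon>0$ there is $\delta>0$ such that solutions from $K+\delta\mathbb B$ stay in $K+\varepsilon\mathbb B$ for $t\le L$.*

*Proof.* Suppose that, for every $i$, some solution in $K$ makes $i$ jumps within a time $1/i$. After time shifts, (F1) yields a complete discrete solution in $K$, a contradiction. So this fails for some $i$, and (a) holds with $N=i^2$.

For (b), take $\varepsilon\le1$ and $J=N(L+2)+1$, and apply (F2) with $\tau=L+J$. If $(t,J)\in\operatorname{dom}\phi$ with $t\le L$, then $(s,J)\in\operatorname{dom}\psi$ for some $s\le L+1$, which contradicts (a). Hence $t\le L$ implies $t+j\le\tau$, and the claim follows because $\psi$ stays in $K$. ∎

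## III. Problem Setup

Let $\mathcal X\subset\mathbb R^n$, $\mathcal U$ and $\mathcal Y$ be closed sets, and consider the plant
$$\dot x=f(x,u),\qquad y=h(x). \tag{2}$$

**Assumption 1.** The maps $f:\mathbb R^n\times\mathcal U\to\mathbb R^n$ and $h:\mathcal X\to\mathcal Y$ are continuous, and $f$ is locally Lipschitz in $x$, uniformly for $u$ in compact sets. Under piecewise continuous inputs, solutions from $\mathcal X$ stay in $\mathcal X$.

The plant is *forward complete* if none of these solutions escapes in finite time.

A hybrid controller has a state $x_c$ in a closed set $\mathcal X_c$ and a continuous feedback law $\kappa:\mathcal Z\to\mathcal U$, where $\mathcal Z:=\mathcal X\times\mathcal X_c$. Under state feedback, $z=(x,x_c)$ obeys the nominal system $\mathcal H_0$ given by
$$\begin{aligned}\dot z&\in\mathcal F_0(z):=\{f(x,\kappa(z))\}\times\mathcal F_c(z), & z&\in\mathcal C_0,\\ z^+&\in\mathcal G_0(z):=\{x\}\times\mathcal G_c(z), & z&\in\mathcal D_0.\end{aligned}$$

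**Assumption 2.** $\mathcal H_0$ satisfies the hybrid basic conditions, $\mathcal G_0(\mathcal D_0)\subset\mathcal C_0\cup\mathcal D_0=\mathcal Z$, and $\mathcal H_0$ has no complete discrete solution. A nonempty compact set $\mathcal A_0\subset\mathcal Z$ is globally asymptotically stable for $\mathcal H_0$.

Maximal nominal solutions are then bounded and, by Lemma 1(a), $t$-complete.

The observer has a state $x_o$ in a closed set $\mathcal X_o$, the output $\hat x=h_o(x_o,y)$, and the dynamics
$$\begin{aligned}\dot x_o&\in\mathcal F_o(x_o,y,u), & (x_o,y,u)&\in\mathcal C_o,\\ x_o^+&\in\mathcal G_o(x_o,y,u), & (x_o,y,u)&\in\mathcal D_o.\end{aligned} \tag{3}$$

We describe it without reference to a controller. A *run* is a function $(x_o,y,u)$ from a hybrid time domain to $\mathcal X_o\times\mathcal Y\times\mathcal U$. During flows, $(y,u)$ is continuous and $x_o$ flows by (3). Each jump either changes only $x_o$, by (3), or is an *input jump*, which changes at most $u$. A *plant run* is a run together with a solution $x$ of (2) that has input $u$ and output $y$.

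**Assumption 3.** The data of (3) satisfy the hybrid basic conditions jointly in $(x_o,y,u)$, the map $\mathcal G_o$ takes values in $\mathcal X_o$, and $h_o:\mathcal X_o\times\mathcal Y\to\mathcal X$ is continuous. Moreover:

(a) given continuous signals $(y,u)$ and $x_o\in\mathcal X_o$ with $(x_o,y(0),u(0))\notin\mathcal D_o$, some run from $x_o$ with these signals flows for a positive time;

(b) a run with bounded $t$, bounded $(y,u)$ and finitely many input jumps is bounded and has finitely many jumps.

By continuation, a continuous $y$ and a piecewise continuous $u$ on a compact interval generate a run over the whole interval from any $x_o\in\mathcal X_o$.

Following [1], the controller is fed by a model state $x_s$, so from now on $z:=(x_s,x_c)$ and $u=\kappa(z)$. An *interconnection* is a hybrid system with state $\xi=(x,z,\zeta)$, where $\zeta$ is the sensor state, such that:

- during flows, $x$ obeys (2) and $z$ flows by $\mathcal H_0$;
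- each jump either changes only $z$, by $\mathcal H_0$, or is a sensor jump, which changes at most $(x_s,\zeta)$.

Fix any $T>0$ and any continuous nondecreasing $\gamma:[0,\infty)\to[0,e^{-T}]$ that is positive on $(0,\infty)$. An example is $\gamma(s)=\min\{s,e^{-T}\}$. Our triggering rule is
$$\begin{aligned}\dot\eta&=-\eta, & \eta&\ge\gamma(|\hat x-x_s|),\\ (x_s^+,\eta^+)&=(\hat x,1), & \eta&\le\gamma(|\hat x-x_s|).\end{aligned} \tag{4}$$
Its jumps are the *transmissions*.

Let $\mathcal H$ be the interconnection with $\zeta=(x_o,\eta)$ on $\Xi:=\mathcal X\times\mathcal Z\times\mathcal X_o\times[0,1]$. It may flow when $\mathcal H_0$, (3) and (4) all allow flow, and it may perform any one of their enabled jumps. As in [1], the sensor knows $u$ and $x_s$ through synchronized copies. Theorem 2 dispenses with these.

**Assumption 4.** There is a closed set $\mathcal O\subset\mathcal X\times\mathcal X_o$, the graph of a locally bounded nonempty-valued map $\Pi:\mathcal X\rightrightarrows\mathcal X_o$, on which $h_o(x_o,h(x))=x$. Plant runs that start with $(x,x_o)\in\mathcal O$ stay in $\mathcal O$.

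Our goal is to stabilize the compact set
$$\mathcal A:=\{\xi\in\Xi:\ (x,x_o)\in\mathcal O,\ x_s=x,\ z\in\mathcal A_0\}. \tag{5}$$

## IV. Main Results

This section proves the separation principle, then removes synchronization, and ends with the obstructions. We begin with the convergence property of the observer.

**Assumption 5.** For each compact $K\subset\mathcal X\times\mathcal U$ there is $\delta_0>0$ such that one of the following holds for the plant runs that keep $(x,u)$ in $K$ and start within $\delta_0$ of $\mathcal O$:

(a) there is $T_o$ such that all of them lie in $\mathcal O$ for $t>T_o$;

(b) the $t$-complete ones converge to $\mathcal O$ and, for each $\varepsilon>0$, those that start close enough to $\mathcal O$ stay within $\varepsilon$ of it.

Let $\mathcal B_o$ be the set of points $(x,x_o)$ from which every $t$-complete plant run reaches $\mathcal O$. The time taken may depend on the input and need not be bounded.

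**Remark 1.** Assumption 2 does not involve the observer, and Assumptions 3–5 do not involve the controller. None of them involves $T$ or $\gamma$.

The next lemma provides the regularity and the persistent flow that [1] assumes.

**Lemma 2.** *Under Assumptions 1–3, $\mathcal H$ satisfies the hybrid basic conditions and its transmissions are at least $T$ apart. A maximal solution is $t$-complete if $x$ is bounded along it or if the plant is forward complete.*

*Proof.* The flow map is a product, and the jump map a finite union, of maps with the required properties on closed sets. A transmission sets $\eta=1$, and the next one requires $\eta\le e^{-T}$.

Suppose that $t$ is bounded along a maximal solution. Then there are finitely many transmissions. Between them, $z$ is a nominal solution once the observer jumps are deleted. So $z$ is bounded and there are finitely many controller jumps. Under either hypothesis $x$ is bounded. By Assumption 3(b), $x_o$ is bounded and there are finitely many observer jumps.

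Since the velocity is bounded and the flow set is closed, the solution has a terminal point in $\Xi$. By maximality, no jump is enabled there. From this point $z$ can flow by Assumption 2, then $x$ by Assumption 1, and then $x_o$ by Assumption 3(a). The strict inequality $\eta>\gamma(|\hat x-x_s|)$ persists for a short time. This contradicts maximality. ∎

The following lemma treats the convergence of the observer separately from that of the model.

**Lemma 3.** *Consider an interconnection that satisfies the hybrid basic conditions, with $\mathcal A_0$ compact and globally asymptotically stable for $\mathcal H_0$. Let $\Gamma$ be a closed set on which $\zeta$ is bounded whenever $(x,z)$ is bounded. Let $\mathcal A_s:=\{\xi\in\Gamma:x_s=x\}$, let $\mathcal A:=\{\xi\in\mathcal A_s:z\in\mathcal A_0\}$ be nonempty, and let $\mathcal N$ be a compact neighborhood of $\mathcal A$. Suppose that:*

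*(i) $\Gamma$ and $\mathcal A_s$ are forward invariant, and each jump from $\Gamma$ that changes $x_s$ ends in $\mathcal A_s$;*

*(ii) for each $\varepsilon>0$ there is $L>0$ such that each solution in $\Gamma$ satisfies $|x-x_s|\le\varepsilon$ for $t\ge L$;*

*(iii) maximal solutions that stay in $\mathcal N$ are $t$-complete;*

*(iv) among the solutions that stay in $\mathcal N$, either (a) all lie in $\Gamma$ for $t>T_o$, for some $T_o$; or (b) the $t$-complete ones converge to $\Gamma$ and, for each $\varepsilon>0$, those that start close enough to $\mathcal A$ stay within $\varepsilon$ of $\Gamma$.*

*Then $\mathcal A$ is uniformly asymptotically stable, and each $t$-complete solution that reaches $\Gamma$ converges to $\mathcal A$.*

*Proof.* First, we study solutions in $\Gamma$. Since $x$ does not jump, (i) shows that at most one jump changes $x_s$, and that none does in $\mathcal A_s$. Delete the sensor jumps that leave $z$ unchanged, as in [1, Lemma 3]. Then $z$ consists of at most two nominal solutions, separated by a jump of size $|x-x_s|$. In particular, $\mathcal A$ is forward invariant. By (iii), Lemma 1(b) applies to $K=\mathcal A$.

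For each $\varepsilon>0$ there is $\varepsilon_1>0$ such that
$$\xi\in\Gamma,\quad |z|_{\mathcal A_0}\le\varepsilon_1,\quad |x-x_s|\le\varepsilon_1\quad\Longrightarrow\quad|\xi|_{\mathcal A}\le\varepsilon. \tag{6}$$
Indeed, a sequence in $\Gamma$ along which both quantities tend to zero is bounded, and its limit points lie in $\mathcal A$. Along a $t$-complete solution in $\Gamma$, the last nominal piece converges to $\mathcal A_0$. By (ii) and (6), the solution converges to $\mathcal A$. This proves the last claim.

Next, we prove stability within $\Gamma$. Given $\varepsilon$, choose $\varepsilon_2\le\varepsilon_1/2$ such that nominal solutions starting within $2\varepsilon_2$ of $\mathcal A_0$ stay within $\varepsilon_1$ of it. Take $L$ from (ii) for $\varepsilon_2$. A solution in $\Gamma$ that starts close enough to $\mathcal A$ satisfies $|x-x_s|\le\varepsilon_2$ for $t\le L$ by Lemma 1(b), and hence for all $t$. If it starts close enough, its first nominal piece also stays within $\varepsilon_2$ of $\mathcal A_0$. The second piece, if any, then starts within $2\varepsilon_2$ and stays within $\varepsilon_1$. By (6), the solution stays within $\varepsilon$ of $\mathcal A$. Together with (iii), this shows that $\mathcal A$ is asymptotically stable for the solutions in $\Gamma$.

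Finally, we leave $\Gamma$. Lemma 1(b), used up to time $T_o$, shows that (iv)(a) implies (iv)(b). Thus $\mathcal A$ is stable by (F5). A maximal solution starting near $\mathcal A$ therefore stays in $\mathcal N$, is $t$-complete, and has its $\omega$-limit set in $\Gamma\cap\mathcal N$. By (F3) and (iii), this compact set contains a $t$-complete solution, which converges to $\mathcal A$. So the $\omega$-limit set meets $\mathcal A$, and stability gives convergence to $\mathcal A$. Uniformity follows from (F4). ∎

**Remark 2.** The case $\Gamma=\mathcal A_s$, $\mathcal N=\mathcal A+\mu\mathbb B$ gives [1, Theorem 1], including its estimate of the basin. There, (ii) is trivial, (i) and (iv)(a) follow from [1, Assumption 3], and (iii) follows from [1, Lemma 2 and Assumption 4]. The Lipschitz continuity of $\Pi$ required in [1] is not needed.

We can now state the main result.

**Theorem 1.** *Let Assumptions 1–5 hold. For every $T>0$ and every $\gamma$ as in (4):*

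*(a) $\mathcal A$ in (5) is uniformly asymptotically stable for $\mathcal H$, and transmissions are at least $T$ apart;*

*(b) if the plant is forward complete, then all maximal solutions are $t$-complete, and the basin of attraction contains every $\xi\in\Xi$ with $(x,x_o)\in\mathcal B_o$. If moreover $\mathcal B_o=\mathcal X\times\mathcal X_o$, then $\mathcal A$ is uniformly globally asymptotically stable;*

*(c) if $\gamma(0)=0$, then a solution with $(x,x_o)\in\mathcal O$ for all $t>t_o$, where $t_o\ge0$, has at most $2+\lfloor t_o/T\rfloor$ transmissions.*

*Proof.* We apply Lemma 3 with $\Gamma:=\{\xi\in\Xi:(x,x_o)\in\mathcal O\}$. Each solution of $\mathcal H$ defines a plant run, whose input jumps are the controller jumps and the transmissions. So $\Gamma$ is forward invariant by Assumption 4, and $\hat x=x$ on $\Gamma$. A transmission from $\Gamma$ thus sets $x_s=x$. This equality persists during flows, because $x$ and $x_s$ solve the same locally Lipschitz equation. This proves (i).

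Consider a solution in $\Gamma$. Until its first transmission, $x$, $x_s$ and $\eta$ are continuous functions of $t$. The flow condition in (4) therefore gives
$$\gamma(|x-x_s|)\le\eta\le e^{-t}\qquad\text{for }t>0.$$
After that transmission, $x_s=x$. Hence (ii) holds for any $L>0$ with $e^{-L}<\gamma(\varepsilon)$.

Let $K$ be the set of values of $(x,\kappa(z))$ on $(\mathcal A+\mathbb B)\cap\Xi$. Take $\delta_0$ from Assumption 5 and set $\mathcal N:=\mathcal A+\min\{1,\delta_0\}\mathbb B$. Lemma 2 gives (iii). Since $|\xi|_\Gamma=|(x,x_o)|_{\mathcal O}$ on $\Xi$, Assumption 5 gives (iv). This proves (a).

In (b), maximal solutions are $t$-complete by Lemma 2. Those with $(x,x_o)$ initially in $\mathcal B_o$ reach $\Gamma$, so they converge to $\mathcal A$ by Lemma 3.

In (c), at most $1+\lfloor t_o/T\rfloor$ transmissions occur for $t\le t_o$. After the next one, $\hat x=x=x_s$ and $\eta>0=\gamma(0)$ at all later times. No further transmission is enabled. ∎

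**Remark 3.** If $\mathcal H_0$ has a complete discrete solution, then $\mathcal H$ has one along which an initial mismatch $x\ne x_s$ persists. If a nominal input makes the plant escape before time $T$, then no transmission can prevent this from $\eta=1$. So the global statement must exclude both behaviors.

The count in (c) relies on an exact model. Under small perturbations, transmissions become rare.

**Corollary 1.** *Let Assumptions 1–5 hold, with a forward complete plant, $\mathcal B_o=\mathcal X\times\mathcal X_o$ and $\gamma(0)=0$. There is $\beta\in\mathcal{KL}$ with the following property. For each compact $K$ and all $\varepsilon,L>0$, there are $\rho,t^\star>0$ such that solutions of the $\rho$-perturbed system from $K$ satisfy (1). Along those on which the decay and the resets of $\eta$ are unperturbed, each transmission after $t^\star$ occurs at least $L$ after the previous one.*

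*Proof.* The bound is (F4). The function $\xi\mapsto\gamma(|\hat x-x_s|)$ is continuous on $\Xi$ and vanishes on $\mathcal A$. Decrease $\varepsilon$ and $\rho$, and take $t^\star$ large. By (1), the perturbed triggering condition then implies $\eta\le e^{-L}$ for $t\ge t^\star$. ∎

We now remove synchronization when the target is an equilibrium. The sensor will know only $y$, and the channel will be one-way.

**Assumption 6.** $\mathcal A_0=\{0\}\times\mathcal A_c$, $\kappa=0$ on $\mathcal A_0$, and $h(0)=0$. There are $o\in\Pi(0)$, $r\in(0,\infty]$, $r_u>0$ and $T_o\ge0$ such that each plant run that starts at $(x,o)$ with $|x|<r$, and has $|u|\le r_u$ throughout, lies in $\mathcal O$ for $t>T_o$.

Fix $T>T_o$ and $c\in\mathcal A_c$. For each $\beta\in\mathcal{KL}$ there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ with $\alpha_1(\beta(s,t))\le\alpha_2(s)e^{-t}$ [19, Proposition 7]. By (F4) and the continuity of $h$, we can thus choose $\alpha_1,\alpha_2$ such that
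$$\alpha_1(|h(x(t,j))|)\le\alpha_2(|x_0|)e^{-t} \tag{7}$$
along each nominal solution from $(x_0,c)$, $x_0\in\mathcal X$.

Define a system $\mathcal H'$ with state $(x,z,x_o,\eta,m)$. Between transmissions, $x$ and $z$ evolve as before, $\dot\eta=-\eta$, and the mode $m\in\{0,1\}$ is constant.

- In mode $0$, $x_o=o$ and $\eta\in[0,\infty)$. Flow requires $\eta\ge\min\{\alpha_1(|y|),e^{-T}\}$. When the reverse weak inequality holds, a *stop* transmission is enabled:
$$z^+=(0,c),\qquad\eta^+=1,\qquad m^+=1.$$

- In mode $1$, $x_o\in\mathcal X_o$ and $\eta\in[e^{-T},1]$, and the observer obeys (3) with the signals $(y,0)$. When $\eta=e^{-T}$, a *go* transmission is enabled:
$$z^+=(\hat x,c),\qquad x_o^+=o,\qquad\eta^+=1+\alpha_2(|\hat x|),\qquad m^+=0.$$

No relation between the initial states of the two nodes is imposed, and $\mathcal H_0$ may have nonunique solutions. Let $\mathcal A'$ be the compact set of states with $x=0$, $z\in\mathcal A_0$, $x_o\in\Pi(0)$ and $\eta\le1$.

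The next lemma shows that it suffices to monitor the output.

**Lemma 4.** *Let Assumptions 1–4 and 6 hold. For each $\varepsilon>0$ there is $\delta>0$ such that each solution of (2) in $\mathcal X$ on $[t-T,t]$, with piecewise continuous input, $|x(t-T)|<r$ and $|(y,u)|\le\delta$, satisfies $|x(t)|\le\varepsilon$.*

*Proof.* Nominal solutions in $\mathcal A_0$ flow with $x=0$ and $u=0$, so $f(0,0)=0$. Consider an auxiliary system with state $(x_o,d)\in\mathcal X_o\times[0,1]$, in which $d$ is constant. It may flow when $(x_o,y,u)\in\mathcal C_o$ for some $|(y,u)|\le d$, with velocity in the convex hull of the corresponding sets $\mathcal F_o(x_o,y,u)$. It may jump to $\mathcal G_o(x_o,y,u)$ when $(x_o,y,u)\in\mathcal D_o$ for some $|(y,u)|\le d$. Since $(y,u)$ ranges over a compact set, the hybrid basic conditions hold.

For $d=0$, its solutions are plant runs with $x\equiv0$. So $\Pi(0)\times\{0\}$ is compact and forward invariant, and it contains no complete discrete solution by Assumption 3(b).

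Generate a run from $o$ with the given signals. After its input jumps are deleted, it solves the auxiliary system with $d=\delta$. By Lemma 1(b), it stays arbitrarily close to $\Pi(0)$ for a time $T$ if $\delta$ is small. As $h_o$ vanishes on $\Pi(0)\times\{0\}$, the final estimate satisfies $|\hat x|\le\varepsilon$ for small $\delta\le r_u$. By Assumption 6, this estimate equals $x(t)$. ∎

**Theorem 2.** *Let Assumptions 1–4 and 6 hold, and let $T>T_o$. Then $\mathcal A'$ is uniformly asymptotically stable for $\mathcal H'$, transmissions are at least $T$ apart, and solutions starting near $\mathcal A'$ have at most three transmissions. If $r=\infty$ and the plant is forward complete, then asymptotic stability is global and all solutions have at most three transmissions.*

*Proof.* Each transmission sets $\eta\ge1$ and requires $\eta\le e^{-T}$. The proof of Lemma 2 therefore applies to $\mathcal H'$, because Assumption 3 also covers runs that are not plant runs. On $\mathcal A'$ we have $u=0$ and $x=\hat x=0$, so $\mathcal A'$ is forward invariant by Assumptions 2 and 4. Hence Lemma 1(b) applies to $\mathcal A'$.

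First, consider a stop issued with $|x|<r$. It puts $z$ in $\mathcal A_0$, so $u=0$ until the next go. The observer thus performs a plant run, and the go transmits $\hat x=x$. Afterwards $x=x_s$, and $z$ is a nominal solution from $(\hat x,c)$. At time $s$ after the go, (7) gives
$$\alpha_1(|y|)\le\alpha_2(|\hat x|)e^{-s}<\eta,$$
where $\hat x$ is the transmitted value. No further transmission is enabled, and the solution converges to $\mathcal A'$ if it is $t$-complete.

Next, we prove stability. Let $\phi_i$ be solutions with $|\phi_i(0,0)|_{\mathcal A'}\to0$. We must show that $\sup|\phi_i|_{\mathcal A'}\to0$. By Lemma 1(b), there are $L_i\to\infty$ such that the supremum over $t\le L_i$ tends to zero.

Let $\psi_i$ be the part of $\phi_i$ up to the state from which the first stop is issued, or all of $\phi_i$ if there is no stop. For $t>T$, the solution $\psi_i$ is in mode $0$, $z$ is nominal and $\eta$ decays exponentially. Hence $|z|_{\mathcal A_0}$, $u$ and $\eta$ tend to zero as $i\to\infty$, uniformly on the part of $\psi_i$ with $t\ge L_i/2$. By the flow condition, so does $y$.

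Fix $\varepsilon\in(0,r)$. For large $i$ we have $|x|\le\varepsilon$ for $t\le L_i$, and $L_i-T\ge L_i/2$. Lemma 4 extends this bound along $\psi_i$ to $t\le L_i+T$, then to $t\le L_i+2T$, and so on. Thus $\sup|\psi_i|_{\mathcal A'}\to0$.

Lemma 1(b) with $L=T$ covers the part of $\phi_i$ from the stop to the state just after the go. On the remainder, $x=x_s$, $z$ is nominal, $x_o=o$ and $\eta$ decreases. Stability of $\mathcal A_0$ now gives $\sup|\phi_i|_{\mathcal A'}\to0$.

Finally, consider a $t$-complete solution with $|x|<r$ throughout. All maximal solutions starting near $\mathcal A'$ are of this kind, and so are all maximal solutions under the global hypotheses. At most one go precedes the first stop. If a stop occurs, the first step gives convergence and at most three transmissions. Otherwise the solution is in mode $0$ for $t>T$. Then $z\to\mathcal A_0$ and $\eta\to0$, so $(y,u)\to0$, and $x\to0$ by Lemma 4. Uniformity follows from (F4). ∎

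**Remark 4.** In the global case, finitely many transmissions may be lost without the sensor knowing it. After the last loss, the trajectory is again a solution of $\mathcal H'$.

We turn to the obstructions. The first shows why a finite count requires hypotheses other than those of [1, Theorem 1], which imply (i) below.

**Proposition 1.** *Consider an interconnection that satisfies Assumption 1 and the hybrid basic conditions. Suppose that:*

*(i) a compact set $\mathcal A$ is stable, and there is $\bar T$ such that each maximal solution starting near $\mathcal A$ has $x=x_s$ at some $(t,j)$ with $t+j\le\bar T$;*

*(ii) each point of $\mathcal A$ is a limit of points of $\mathcal C\cup\mathcal D$ with $x\ne x_s$;*

*(iii) the transmissions form a closed set of pairs $(\xi,\xi^+)$ that contains every jump changing $x_s$.*

*Then from each point of $\mathcal A$ there is a solution with infinitely many transmissions.*

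*Proof.* Given $\xi\in\mathcal A$, take maximal solutions from points $\xi_i\to\xi$ with $x\ne x_s$. For large $i$ they are uniformly bounded, by stability. By backward uniqueness for (2), $x$ and $x_s$ cannot meet during flow. So each of these solutions transmits at some $(t_i,j_i)$ with $t_i+j_i\le\bar T$.

Pass to a subsequence on which $j_i$ is constant. By (F1) and (iii), some solution from $\xi$ transmits. It stays in $\mathcal A$ by stability, so the argument can be repeated from the state after that transmission. ∎

The second shows that a sensor which works globally with every controller must eventually stop correcting the model. Sensitivity of global stabilizers to small measurement errors is a known phenomenon (cf. [20]). Here it arises for every forward complete plant.

**Proposition 2.** *Let Assumption 1 hold with a forward complete plant, and fix a sensor whose data depend on $x_c$ only through $u$. Suppose that, with some controller satisfying Assumption 2, the interconnection has a $t$-complete solution along which $t\mapsto x_s$ has unequal one-sided limits at arbitrarily large times. Then, with another controller satisfying Assumption 2, it has an unbounded solution.*

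*Proof.* Keep $\kappa$, and add controller states $(v,w,g,\theta)\in\mathcal X\times[0,\infty)^2\times[0,1]$ with
$$\dot v=f(v,u),\qquad\dot w=|x_s-v|,\qquad\dot g=-a(g),\qquad\dot\theta=1.$$
When $\theta=1$, reset them to $(x_s,\,0,\,g+b(g)w,\,0)$. Here $a,b\ge0$ are continuous, and $a$ vanishes exactly at $0$.

In the nominal system $x_s$ is $x$. After the first reset, which occurs by time $1$, we have $v=x$ and $w=0$, and $g$ decreases to $0$. The compact set where $(x,x_c)\in\mathcal A_0$, $v=x$ and $w=g=0$ is thus forward invariant and globally attractive. It is stable by Lemma 1(b) with $L=1$ and the stability of $\mathcal A_0$. So Assumption 2 holds for all such $a,b$.

The new states do not affect $u$, so they can be appended to the given solution. Start with $v=x_s$, $w=0$ and $g=1$, and choose $\theta<1$ so that no reset coincides with one of its countably many jump times. If $x_s$ has unequal one-sided limits between two resets, then $w>0$ at the second. Let $s_1<s_2<\cdots$ be the reset times with $w>0$, let $w_k$ be the value of $w$ at $s_k$, and let $s_0=0$.

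These numbers do not depend on $a$ and $b$. Only finitely many of the following constraints act on each bounded interval, so we can arrange that
$$a(g)\le\frac1{s_{k+1}-s_k},\qquad b(g)\ge\frac2{w_{k+1}}\qquad\text{for all }k\ge0\text{ and }g\ge k.$$
If $g\ge k+1$ just after $s_k$, then $g\ge k$ just before $s_{k+1}$ and $g\ge k+2$ just after it. By induction, $g$ is unbounded. ∎

The third shows that no redesign of the implementation extends Theorem 1(b) to all exponentially convergent observers. In contrast with the counterexamples in [21], it does not rely on finite escape.

**Proposition 3.** *There is a forward complete plant satisfying Assumption 1 with the following properties. It is globally asymptotically stabilized by a linear state feedback. It has an observer that converges globally and exponentially, uniformly in the input. Yet each causal map from outputs to locally integrable inputs admits an unbounded closed-loop solution.*

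*Proof.* Let $\sigma:\mathbb R\to[-1,1]$ be smooth, equal to $-1$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Consider the forward complete plant
$$\dot x_1=x_1\sigma(x_1^2x_2),\qquad\dot x_2=-3x_2+|u-x_3|,\qquad\dot x_3=-x_3,\qquad y=x_1.$$
Under $u=x_3$ we have $x_1^2|x_2|\le x_1(0)^2|x_2(0)|e^{-t}$. So $\dot x_1=-x_1$ for large $t$, and for all $t$ if the initial state is small. The origin is globally asymptotically stable.

Let the observer copy the last two equations and set $\hat x_1=y$. Then $V=|\hat x_2-x_2|+2|\hat x_3-x_3|$ satisfies $\dot V\le-V/2$ almost everywhere, for every input.

Given a causal map, let $u^\star$ be its response to $y(t)=e^t$. Define
$$I_\theta(t):=\int_0^te^{3s}\,|u^\star(s)-\theta e^{-s}|\,ds.$$
Under $u^\star$, the solution from $(1,e,\theta)$ satisfies $e^{2t}x_2(t)=e^{-t}(e+I_\theta(t))$. This is at least $1$ for $t\le1$. If it is below $1$ at some $t\in[k,k+1]$ with $k\ge1$, then $I_\theta(k)<e^{k+1}$. For two values $\theta,\theta'$ with this property,
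$$|\theta-\theta'|\,\frac{e^{2k}-1}2\le I_\theta(k)+I_{\theta'}(k)<2e^{k+1}.$$
So these values lie in an interval of length $4e^{k+1}/(e^{2k}-1)$. The lengths are summable, and hence some $\theta\in\mathbb R$ lies in none of the intervals. For this $\theta$ we have $e^{2t}x_2(t)\ge1$ for all $t$, so $x_1(t)=e^t$. This solution is consistent with the causal map and is unbounded. ∎

## V. Application

We revisit the two problems in [1, Section V]. Only the components need to be checked. In both cases we take $\gamma(0)=0$.

### A. Implementation of a sampled-data controller

Let $\dot x=Ax+Bu$ and $y=Cx$, with $(A,B)$ stabilizable and $(A,C)$ observable. A stabilizing linear feedback, sampled with a small period, satisfies Assumption 2. Its state consists of the held input and a timer, and $x=0$, $u=0$ on $\mathcal A_0$.

We use the impulsive version [23] of the observer in [22]:
$$\dot{\hat x}_i=A\hat x_i+Bu+L_i(y-C\hat x_i),\qquad i=1,2,\qquad\hat x=\hat x_1.$$
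A timer of period $d$ resets both estimates to $H\hat x_1+(I-H)\hat x_2$, where
$$H=e^{F_2d}\big(e^{F_2d}-e^{F_1d}\big)^{-1},\qquad F_i=A-L_iC.$$
The inverse exists, for instance, if the spectrum of $F_1$ lies strictly to the left of that of $F_2$ and $d$ is large.

The two errors agree after the first reset. They vanish after the second, because $He^{F_1d}+(I-H)e^{F_2d}=0$. So Assumptions 3–6 hold with $\Pi(x)=\{(x,x)\}\times[0,d]$, $T_o=2d$ and $r=\infty$. Theorems 1 and 2 give the following result.

**Corollary 2.** *For these components and every $T>2d$, the sets $\mathcal A$ and $\mathcal A'$ are uniformly globally asymptotically stable for $\mathcal H$ and $\mathcal H'$, respectively. Each solution of $\mathcal H$ transmits at most twice, and each solution of $\mathcal H'$ at most three times.*

### B. Implementation of a synergistic controller

Identify $\mathbb R^3$ with the pure quaternions, and consider the forward complete plant
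$$\dot q=\tfrac12q\omega,\qquad\dot\omega=u,\qquad y=q$$
on $\mathbb S^3\times\mathbb R^3$. Assumption 2 holds, for example, for the hysteretic controller of [24]. It applies $u=-x_c\operatorname{Im}q-\omega$ and reverses $x_c\in\{-1,1\}$ when $x_c\operatorname{Re}q\le-\delta_c$, where $\delta_c\in(0,1)$.

We build an observer on the idea of finite-time least squares (cf. [25]). Its state is $(\hat q,\hat\omega,p,Q,\nu)\in\mathbb S^3\times\mathbb R^3\times\mathbb R^4\times[0,1]\times\mathbb R^3$, and its output is $\hat x=(y,\hat\omega)$. With $\tilde q:=\hat q^*y$, it flows by
$$\dot{\hat q}=\tfrac12(y\hat\omega y^*)\hat q,\quad\dot{\hat\omega}=u,\quad\dot p=\tilde q,\quad\dot Q=|p|^2,\quad\dot\nu=2\operatorname{Im}\big(p^*(\tilde q-1)\big).$$
When $Q=1$, it jumps to $(y,\hat\omega+\nu,0,0,0)$.

**Corollary 3.** *For this plant and observer, every controller satisfying Assumption 2, and every $T>0$, the set $\mathcal A$ is uniformly globally asymptotically stable for $\mathcal H$, with the robustness stated in Corollary 1. Each solution of $\mathcal H$ has finitely many transmissions.*

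*Proof.* Since $|\dot p|=1$, observer jumps are at least $3^{1/3}$ apart, and Assumption 3 follows. Along a plant run, $\tilde\omega:=\omega-\hat\omega$ is constant between observer jumps, and $\dot{\tilde q}=\frac12\tilde q\tilde\omega$ for every input. Assumption 4 therefore holds with
$$\mathcal O=\{\hat q=q,\ \hat\omega=\omega,\ \nu=0,\ p=s,\ Q=s^3/3\ \text{ for some real }s\in[0,3^{1/3}]\}.$$

Along the flow, $p$ grows linearly if $\tilde\omega=0$, and is periodic and nonconstant otherwise. So $\int|p|^2\,dt$ diverges and a jump occurs in finite time. By continuous dependence, this time is bounded on compact sets of initial conditions.

After a jump, $\tilde q=1$ and $p=0$. Hence $\tilde q-1=\frac12p\tilde\omega$ and $\nu=Q\tilde\omega$ until the next jump, which therefore ends in $\mathcal O$. Thus Assumption 5(a) holds and $\mathcal B_o=\mathcal X\times\mathcal X_o$. Theorem 1 and Corollary 1 apply. ∎

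For the same plant, with another observer and controller, [1, Corollary 6] obtains global attractivity using a rule that includes periodic transmissions.

## VI. Conclusion

We have shown that a hybrid controller, a hybrid observer and a minimum inter-transmission time can be chosen independently under Assumptions 1–5. For forward complete plants and globally finite-time convergent observers, the advantages over [1] are: 1) robust global stability without closed-loop hypotheses; 2) an arbitrary minimum inter-transmission time; and 3) finitely many transmissions. The limitations are: 1) synchronization is removed only for regulation to an equilibrium with a bounded settling time; 2) the finite count requires an exact model; and 3) delays are not modeled. Removing synchronization for general compact targets is a natural next problem.
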